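# Exact Score and Conditional Likelihood Ratio Tests via Invariant Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score and conditional likelihood ratio tests improve on the Anderson–Rubin test by using the Jacobian of the moment conditions. Because the Jacobian depends on the moments in an unknown way, their justification is asymptotic, unless the errors are normal with known covariance. We show that reflection invariance of independent moment conditions is enough to make such tests exact. Our tests are exactly similar for every sample size and every number of moments, with no assumption on the distribution of the Jacobian. They discard a small fraction of the observations, selected by looking at the signs of the moments, so that the null distribution given the remaining sample is known. Exactness has no first-order cost in local power. The p-values are asymptotically equal to those of full-sample conditional tests, under weak and strong identification, both when the number of moments is fixed and when it is proportional to the sample size. The tests are also exact for quantile IV models at any quantile and for randomly assigned instruments.

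*Keywords*: identification-robust inference, finite-sample inference, conditional tests, many moment conditions.
*JEL codes*: C12, C14, C26.

## 1 Introduction

Tests that are robust to weak identification come in two kinds. The AR test of Anderson and Rubin (1949) uses only the moment conditions. The score test of Kleibergen (2005), the conditional likelihood ratio (CLR) test of Moreira (2003) and the combination tests of I. Andrews (2016) also use the Jacobian, which indicates the direction in which to look for a violation. In overidentified models this can raise power considerably (Andrews, Moreira and Stock, 2006). Conditional tests are exact in the instrumental variables (IV) model with normal errors and a known covariance matrix. Otherwise they rest on a Gaussian approximation (Andrews and Guggenberger, 2019; Moreira and Sharifvaghefi, 2026). So do the jackknife tests for many instruments (Mikusheva and Sun, 2022; Matsushita and Otsu, 2024; Lim, Wang and Zhang, 2024).

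Boot and Ligtenberg (2023) base inference on reflection invariance, meaning that each moment vector is symmetric around zero under the null. With proportionally many moments, they obtain the limit distribution of the continuous updating AR statistic. They also obtain that of the score, in a linear IV model whose first stage errors are linear in the structural errors up to an independent remainder.

For tests of the AR type, invariance even delivers exact inference. One redraws the signs (Bekker and Lawford, 2008; Chernozhukov, Hansen and Jansson, 2009) or, under exchangeability, permutes the residuals (Imbens and Rosenbaum, 2005; Andrews and Marmer, 2008). This argument stops at the Jacobian: to change the sign of a structural error, one would need the value that the endogenous regressor would then have taken. Rank and permutation versions of the CLR test are therefore in general only asymptotically valid (Andrews and Soares, 2007; Tuvaandorj, 2025). Even under normality, the finite-sample results of Bekker and Kleibergen (2003) for the score test are bounds. Sample splitting (Dufour and Jasiak, 2001) restores exactness, but each observation given to the Jacobian is lost to the moments, which costs first-order power under weak identification. We know of no test that is exactly similar under invariance and matches the asymptotic power of the conditional tests.

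This paper constructs such tests. The idea is that a sum of $n$ random signs is only of order $\sqrt n$. Dropping a vanishing fraction of the observations, chosen with their signs in view, can therefore remove all information about that sum from the rest of the sample. To first order, the selection moves the Jacobian only through its covariance with the moments, and conditional tests project out that part anyway.

Our first construction produces a slightly perturbed sum of the moments and a subsample containing almost all the data. Under the null the two are *exactly independent* (Theorem 1). A bound that holds for each data set shows that they reproduce the two statistics on which conditional tests are based (Theorem 2). With many moments, the statistics of interest are quadratic forms that themselves involve the Jacobian, and a second construction is needed. It has an explicit conditional null distribution (Theorem 3), and it reproduces the conditional tests based on jackknife quadratic forms (Theorem 4).

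Several ingredients have precedents. Basse, Feller and Toulis (2019) let the conditioning set of a randomization test depend on the assignment, in order to test for interference. Adding noise so that data can be reused underlies the reusable holdout of Dwork et al. (2015), where independence is approximate. It also underlies data fission (Leiner et al., 2025), where exactness requires a parametric model for the data being split. The retention probability in our first algorithm is a regeneration probability in the sense of Mykland, Tierney and Yu (1995). Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency for the mean of a bounded variable, using conservative intervals.

**Structure.** Section 2.1 gives the assumption and examples. Section 2.2 treats a fixed number of moments, Section 2.3 many moments, and Section 2.4 pretests and nonrandomized tests. Section 3 concludes. Proofs are in Appendix A.

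**Notation.** For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The vector of ones is $\iota$. For an index set $A$, $|A|$ is its size and $W_A=(W_i)_{i\in A}$. We write $P^*$ and $E^*$ for probability and expectation over auxiliary random numbers with the data held fixed, and $d_{BL}$ for the bounded Lipschitz distance. Positive constants $c$, $C$ and $C_k$ may change from line to line, and $C_k$ depends only on $k$.

## 2 Conditional tests and invariant moment conditions

We observe random vectors $W_1,\dots,W_n$ and test $H_0:\beta=\beta_0$ for a $p\times1$ parameter. Let $g_i$ be the $k\times1$ moment vector of observation $i$ at $\beta_0$, let $\nabla g_i$ be its $k\times p$ Jacobian, and let $G$ have rows $g_i'$. We never use that $\nabla g_i$ is a derivative, so a difference quotient can replace it for nonsmooth moments.

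A conventional conditional test starts from a vector $S$ that is approximately $N(0,\Sigma)$ under $H_0$ and approximately independent of a statistic $u$. For a test statistic $t$, its p-value is

$$\mathrm{pv}=N(0,\Sigma)\{s:t(s,u)\ge t(S,u)\}.\tag{1}$$

We will select a set $A$ of retained observations and construct a vector $Y$ whose null distribution $\mu$, given the retained data, is known. With $\tilde u$ computed from the retained data and $U$ an independent uniform variable, the p-value

$$\widetilde{\mathrm{pv}}=\mu\{s:t(s,\tilde u)>t(Y,\tilde u)\}+U\,\mu\{s:t(s,\tilde u)=t(Y,\tilde u)\}\tag{2}$$

is then exactly uniform for every measurable $t$. The following lemma states what is needed for it to match (1).

**Lemma 1.** *Let $u$ take values in a separable metric space. Let $t$ be continuous, and let every level set of every $t(\cdot,u)$ have Lebesgue measure zero. Suppose that $(S,u,\Sigma,\Sigma^{-1})$ is tight, and that $Y-S$, the distance between $\tilde u$ and $u$, and $d_{BL}(\mu,N(0,\Sigma))$ tend to zero in probability. Then $\widetilde{\mathrm{pv}}-\mathrm{pv}\to_p0$.*

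*Proof.* See Appendix A.1.

### 2.1 Invariance assumptions

**Assumption 1.** There is an observed random element $\mathcal J$ such that $g_i$ and $\nabla g_i$ are functions of $(W_i,\mathcal J)$ and the following hold.

(a) $\mathcal J$ determines known distributions $\nu_i$ with mean zero and bounded support, and $g_i$ lies in the support of $\nu_i$.

(b) Under $H_0$ and conditional on $\mathcal J$, the $W_i$ are independent and $g_i\sim\nu_i$.

This is the only assumption needed for exactness. The distribution of the Jacobian given $g_i$ is unrestricted and may differ across observations. Some restriction beyond $E[g_i]=0$ is unavoidable (Bahadur and Savage, 1956).

**Example 1 (Reflection invariance).** Let the observations be independent and let $g_i$ have the same distribution as $-g_i$ under $H_0$, as in Boot and Ligtenberg (2023). Take for $\mathcal J$ the unordered pairs $\{g_i,-g_i\}$, so that $\nu_i$ is uniform on $\pm g_i$. No moments need to exist. For clustered data, let $W_i$ be a cluster and $g_i$ the sum of its moments. The normal IV model with unknown covariance matrix is a special case.

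**Example 2 (Quantile IV regression).** Let $g_i=(\tau-1\{y_i\le x_i'\beta_0\})z_i$, with independent observations, and let $\mathcal J$ consist of the instruments. Under $H_0$ the indicators are conditionally Bernoulli$(\tau)$ (Chernozhukov et al., 2009). Assumption 1 holds at every quantile, although reflection invariance holds only at the median.

**Example 3 (Randomly assigned instruments).** Let the $z_i$ be drawn independently from known bounded distributions. Treat the structural errors, the controls and the potential regressors $x_i(\cdot)$ as fixed. Let $\mathcal J$ be the vector of residuals $\hat\varepsilon_i$ from a regression of $y_i-x_i'\beta_0$ on the controls, and put $g_i=(z_i-E z_i)\hat\varepsilon_i$. Neither the errors nor the instruments need to be symmetric.

Throughout, $\mathcal R=(\mathcal J,A,W_A)$ denotes the retained data.

### 2.2 Exact tests with a fixed number of moments

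Let $\Omega=\sum_i\int gg'\,d\nu_i$, which equals $G'G$ in Example 1. We take $\Omega$ to be nonsingular, since redundant moments can be removed using only $\mathcal J$. Define

$$v_i=\Omega^{-1/2}g_i,\qquad S=\sum_iv_i,\qquad \omega=\max_i\ \sup_{g\in\operatorname{supp}\nu_i}|\Omega^{-1/2}g|.$$

In Example 1, $|S|^2$ is the continuous updating AR statistic and $\omega^2$ is the largest leverage.

Let $q_i$ be any vector-valued function of $(W_i,\mathcal J)$, and put

$$\Gamma=\sum_iq_iv_i',\qquad T=\sum_iq_i-\Gamma S.$$

With $q_i=\operatorname{vec}(\Omega^{-1/2}\nabla g_i)$, $T$ is the orthogonalized Jacobian on which the score and CLR tests condition.

Let $f$ be the density on $\mathbb R^k$ proportional to $e^{-\psi(z)}$, where $\psi(z)=(1+|z|^2)^{1/2}$. Put $\sigma=\omega^{1/3}$ and $\pi=e^{-2\omega/\sigma}$.

**Algorithm 1.**

1. Draw $\xi$ from $f$ and set $Y=S+\sigma\xi$.
2. Visit the observations in uniformly random order. At observation $i$, use the current $\xi$ to compute
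$$\ell_i(g)=\frac{f(\xi+\Omega^{-1/2}(g_i-g)/\sigma)}{f(\xi)},\qquad\bar\ell_i=\int\ell_i\,d\nu_i.$$
Put $i$ in $A$ with probability $\pi\bar\ell_i$. Independently, draw $g_i^\circ$ with density $\ell_i/\bar\ell_i$ relative to $\nu_i$, and replace $\xi$ by $\xi+\Omega^{-1/2}(g_i-g_i^\circ)/\sigma$.

Since $\psi$ is 1-Lipschitz, $\pi\bar\ell_i\le1$. In Examples 1 and 2 each integral has two terms, so that after standardization the algorithm takes $O(nk)$ operations.

**Theorem 1.** *Under Assumption 1 and $H_0$, for every $n$ and $k$, the following hold conditional on $\mathcal J$.*

*(a) $Y$ is independent of $(A,W_A)$.*

*(b) $(A,W_A)$ is distributed as if each observation had been retained with probability $\pi$, independently of the data and of the other observations.*

*Hence, given $\mathcal R$, the distribution $\mu$ of $Y$ is that of $\Omega^{-1/2}\sum_ig_i^*+\sigma\xi^*$ for independent $g_i^*\sim\nu_i$ and $\xi^*\sim f$, and the p-value (2) is exactly uniform.*

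*Proof.* See Appendix A.2.

The retained observations may be used in full, including their endogenous regressors and their signs. The distribution $\mu$ is easy to simulate, and the usual Monte Carlo p-value with random tie breaking is exact for any number of draws.

The counterpart of $T$ in the retained sample is

$$\tilde T=\pi^{-1}\Big(\sum_{i\in A}q_i-\tilde\Gamma\sum_{i\in A}v_i\Big),\qquad\tilde\Gamma=\sum_{i\in A}q_iv_i'.$$

Let $N^2=\sum_i|q_i|^2$ and $\Delta=\|\sum_iv_iv_i'-I_k\|$.

**Theorem 2.** *For every data set with $\omega\le1$ and $\Delta\le1$, each observation is discarded with $P^*$-probability at most $4\omega^{2/3}$, and*

$$E^*|Y-S|\le C_k\,\omega^{1/3},\qquad E^*|\tilde T-T|\le C_kN\big(\omega^{1/3}+\omega^{2/3}|S|+\omega^{-1/3}\Delta\big).$$

*For fixed $k$, $d_{BL}(\mu,N(0,I_k))\to0$ as $\omega\to0$.*

*Proof.* See Appendix A.3.

In Example 1, $\omega\le1$ and $\Delta=0$ always hold. The bound applies under the null and under any alternative, and it does not involve the size of $T$, which measures identification strength. It is also free of the dimension of $q_i$. One may thus let $q_i$ collect the moments over a grid of parameter values, as in I. Andrews and Mikusheva (2016).

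To illustrate, let $p=1$, $q_i=\Omega^{-1/2}\nabla g_i$ and $V=\sum_iq_iq_i'-\Gamma\Gamma'$. The GMM version of the CLR test conditions on $u=(e,r)=(T/|T|,\,T'V^{-1}T)$ and uses

$$t(s,u)=\tfrac12\Big\{|s|^2-r+\sqrt{(|s|^2-r)^2+4r(e's)^2}\Big\}.\tag{3}$$

The score test uses $t(s,u)=(e's)^2$. Form $\tilde u$ in the same way from $\tilde T$ and $\tilde V=\sum_{i\in A}q_iq_i'-\tilde\Gamma\tilde\Gamma'$, and give it any fixed value if it is undefined.

**Corollary 1.** *Let $k$ be fixed and $\nu_i$ uniform on $\pm g_i$. Consider any sequence of data distributions for which $\omega\to_p0$ and $S$, $N$, $1/|T|$ and $V^{-1}$ are $O_p(1)$. Then $\widetilde{\mathrm{pv}}-\mathrm{pv}\to_p0$ for both the score test and the CLR test.*

*Proof.* See Appendix A.3.

The corollary covers fixed alternatives under weak identification, local alternatives under strong identification, and the cases in between.

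### 2.3 Exact tests with many moments

The bound in Theorem 2 deteriorates with $k$. With many moments we work with a few quadratic forms instead, and reuse the symbols $S$, $\Gamma$ and $T$ for them.

Let $\Xi$ be a symmetric weighting matrix determined by $\mathcal J$. For $i\ne j$, let

$$h_{ij}=k^{-1/2}(g_j,\nabla g_j)'\,\Xi\,g_i\in\mathbb R^{p+1}.$$

Let $H_{ij}$ stack $h_{ij}$ and the upper triangle of $k^{-1/2}\nabla g_i'\,\Xi\,\nabla g_j$, and set $h_{ii}=0$ and $H_{ii}=0$. For an index set $B$, define

$$s_i(B)=\sum_{j\in B}h_{ij},\qquad d_i(B)=\sum_{j\in B}(H_{ij}+H_{ji}),$$

$$\begin{pmatrix}S(B)\\D(B)\end{pmatrix}=\sum_{i,j\in B}H_{ij},\qquad\begin{pmatrix}\hat\Sigma(B)\\\Gamma(B)\end{pmatrix}=\sum_{i\in B}d_i(B)s_i(B)',$$

where $S(B)$ and $\hat\Sigma(B)$ have $p+1$ rows. We omit $B$ when it is the full sample.

The vector $S$ holds the jackknife AR and score statistics, and $D$ estimates identification strength. In Example 1 we may take $\Xi=(G'G)^{-1}$, and the first entry of $S$ is then the centered statistic of Boot and Ligtenberg (2023). In linear IV with fixed instruments $Z$ and $\Xi=(Z'Z)^{-1}$, these are the quadratic forms used by Lim et al. (2024).

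For $i\notin B$, $s_i(B)$ is linear in $g_i$, with coefficients that depend only on $(\mathcal J,W_B)$. It follows that under $H_0$, when second moments exist, $S$ has conditional mean zero and $\hat\Sigma$ and $\Gamma$ are conditionally unbiased for $\operatorname{var}(S)$ and $\operatorname{cov}(D,S)$. A conventional test therefore uses (1) with $\Sigma=(\hat\Sigma+\hat\Sigma')/2$ and conditions on

$$T=D-\Gamma\hat\Sigma^{-1}S.$$

Since $S$ now involves the Jacobian, its null distribution is unknown and Algorithm 1 does not apply. Instead, we compute the statistic on a large random core, add observations that offset it, and then forget which observations formed the core. Fix $\rho\in(0,1)$ and let $\kappa=\rho/(2-2\rho)$.

**Algorithm 2.**

1. Put each observation in the core $K$ independently with probability $1-\rho$, and set $Y=S(K)$.
2. Set $\theta(K)=\kappa^{-1}\hat\Sigma(K)^{-1}S(K)$. Reset it to zero if $\hat\Sigma(K)$ is singular, if $|\theta(K)|>\rho^{-2}$, or if $|\theta(K)'s_i(K)|>1/2$ for some $i\notin K$ and some value of $g_i$ in the support of $\nu_i$.
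3. Form $A$ by adding to $K$ each $i\notin K$, independently with probability $\{1-\theta(K)'s_i(K)\}/2$.

**Theorem 3.** *Under Assumption 1 and $H_0$, for every $n$, $k$ and $\rho$,*

$$P(K=B\mid\mathcal R)\ \propto\ \kappa^{|A\setminus B|}L(B),\qquad L(B)=\prod_{i\in A\setminus B}\{1-\theta(B)'s_i(B)\},\qquad B\subseteq A.\tag{4}$$

*Hence, with $\mu$ the distribution of $S(B)$ when $B$ is drawn from the right side of (4), the p-value (2) is exactly uniform given $\mathcal R$.*

*Proof.* See Appendix A.4.

A Metropolis chain that adds or removes one index has (4) as its stationary distribution. The method of Besag and Clifford (1989) then gives exact Monte Carlo p-values for any number of steps.

Power requires regularity conditions. A *coordinate matrix* is the $n\times n$ matrix formed by one coordinate of the vectors $H_{ij}$.

**Assumption 2.** As $n\to\infty$ with $p$ fixed:

(a) Every coordinate matrix $H$ satisfies $\|H\|_F+|H\iota|+|H'\iota|=O_p(1)$ and $\|H\|+|H\iota|_\infty+|H'\iota|_\infty\to_p0$.

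(b) $\sum_i\sum_{j\ne l}h_{ij}h_{li}'\to_p0$.

(c) $S=O_p(1)$, and $\lambda_{\min}(\Sigma)$ is positive and bounded away from zero in probability.

(d) The support of $\nu_i$ is contained in $\{ag_i:|a|\le C\}$.

Part (a) contains the usual conditions for the asymptotic normality of quadratic forms. The sum in (b) has mean zero under $H_0$. Part (c) restricts attention to alternatives against which power does not trivially tend to one. Part (d) holds in Examples 1 and 2. The null is not assumed.

**Theorem 4.** *Let $\tilde T=(1-\rho/2)^{-2}D(A)$ and*

$$\mathcal E=|Y-S|+|\tilde T-T|+\|\hat\Sigma(A)-\hat\Sigma\|+\|\Gamma(A)-\Gamma\|+d_{BL}(\mu,N(0,\Sigma)).$$

*Under Assumptions 1(a) and 2, $\lim_{\rho\to0}\limsup_{n\to\infty}P(\mathcal E>\epsilon)=0$ for every $\epsilon>0$. In particular, there is a sequence $\rho_n\to0$ along which $\mathcal E\to_p0$.*

*Proof.* See Appendix A.5.

Together with Lemma 1, this gives exactly similar versions of the jackknife score test and of its combinations with the AR test, with weights that may depend on $T$, at no asymptotic cost. Note that $\tilde T$ involves no projection: the selection in step 3 carries it out.

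The next result verifies Assumption 2 in the standard many-instrument model and simplifies it for nonlinear models.

**Lemma 2.** *Let the observations be independent and let $\nu_i$ be uniform on $\pm g_i$.*

*(i) Let $y_i=x_i'\beta+\varepsilon_i$ and $x_i=\Pi'z_i+\eta_i$, with fixed instruments and mean-zero errors. Put $e_i=y_i-x_i'\beta_0$, $g_i=z_ie_i$ and $\Xi=(Z'Z)^{-1}$. Suppose that $k\to\infty$, that the leverages of $Z$ are bounded away from one, and that $(e_i,x_i')$ has uniformly bounded fourth moments and a uniformly positive definite variance. If*

$$\|Z\Pi\|_F^2=O(k),\qquad(|\beta-\beta_0|+|\beta-\beta_0|^2)\,\|Z\Pi\|_F^2=O(\sqrt k),$$

*then Assumption 2 holds.*

*(ii) In a general model, let $\Xi=(G'G)^{-1}$ and let $k/n$ have a positive limit. Write $g_i=r_i\bar g_i$, where $r_i=\pm1$ and $\bar g_i$ is a fixed representative of $\{g_i,-g_i\}$, with $r_i=0$ if $g_i=0$. Put $\Lambda=1+\lambda_{\max}(\Xi\sum_i\nabla g_i\nabla g_i')$. If $E[\Lambda^2\mid\mathcal J]=O_p(1)$ and $\sum_iE[r_i\mid\mathcal J]^2=o_p(n)$, then Assumption 2(b) holds, and Assumption 2(a) reduces to $|H\iota|_\infty+|H'\iota|_\infty\to_p0$.*

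*Proof.* See Appendix A.6.

When $k$ is proportional to $n$, the condition $\|Z\Pi\|_F^2=O(k)$ allows every identification strength, from irrelevant to strong instruments.

Theorem 4 does not cover distant alternatives, against which step 2 resets $\theta$ and the discarded observations form an ordinary holdout sample. The proof of Theorem 3 shows that their moments have a known null distribution given $(\mathcal R,K)$. An AR test on them thus yields a second, independent uniform p-value, which can be combined with the first without losing exactness.

### 2.4 Extension: pretests and nonrandomized tests

Because $\widetilde{\mathrm{pv}}$ is uniform *given* $\mathcal R$, it remains exact after any first stage pretest, or any choice of test statistic, that is based on the retained data.

This bears on a question of Boot and Ligtenberg (2023), who ask whether invariance of the unobserved errors can be tested alongside identification-robust inference. By Theorem 1(b), any sign-flip test for symmetry of the retained moments at $\beta_0$ is exact, and it is independent of $\widetilde{\mathrm{pv}}$. Rejecting invariance only when this test rejects at every $\beta_0$ controls size whatever the identification strength.

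The auxiliary randomness can be removed by the quantile aggregation of Meinshausen, Meier and Bühlmann (2009). For $\gamma\in(0,1)$, reject when $P^*(\widetilde{\mathrm{pv}}\le\gamma\alpha)\ge\gamma$. By Markov's inequality, this nonrandomized test has level $\alpha$ in every sample. If $\widetilde{\mathrm{pv}}-\mathrm{pv}\to_p0$ and $\mathrm{pv}$ has a continuous limit distribution, it agrees asymptotically with the conventional test at level $\gamma\alpha$. The loss vanishes as $\gamma\to1$.

## 3 Conclusion

Invariance specifies the null distribution of the moments and says nothing about the Jacobian. We have shown that it nevertheless supports exactly similar conditional tests that use the Jacobian as effectively as asymptotic tests do, with few or proportionally many moments.

The hypothesis must specify the full parameter vector, apart from the controls in Example 3. Projection gives valid but conservative inference on subvectors. Our power results are of first order only: the rate in Theorem 2 is slow, Theorem 4 gives no rate, and we have not studied the mixing time of a sampler for (4). The power loss in moderate samples may therefore be noticeable and remains to be assessed numerically.

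## Appendix A: Proofs

### A.1 Proof of Lemma 1

By tightness, it suffices to consider nonrandom sequences for which $(S,u,\Sigma,\Sigma^{-1})$ stays in a compact set and the three distances vanish. Pass to a subsequence along which $(S,u,\Sigma)$ converges. By the extended continuous mapping theorem, the distribution of $t(\cdot,\tilde u)$ under $\mu$ and that of $t(\cdot,u)$ under $N(0,\Sigma)$ have the same weak limit. This limit has no atoms. The thresholds $t(Y,\tilde u)$ and $t(S,u)$ also have a common limit, and therefore so do the two p-values. ∎

### A.2 Proof of Theorem 1

Condition on $\mathcal J$ and on the order of the visits, and relabel so that the order is $1,\dots,n$. Let $g^{(i)}=(g_1^\circ,\dots,g_i^\circ,g_{i+1},\dots,g_n)$. After visit $i$, the current residual is

$$\xi=\sigma^{-1}\Big(Y-\Omega^{-1/2}\sum_jg^{(i)}_j\Big).$$

Put $o_i=g_i$ if $i\in A$, and let $o_i$ be a blank symbol otherwise. We show by induction on $i$ that:

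- $(Y,g^{(i)}),o_1,\dots,o_i$ are mutually independent;
- $(Y,g^{(i)})$ has the distribution of $(Y,g^{(0)})$;
- $P(j\in A,\ g_j\in dg)=\pi\nu_j(dg)$ for $j\le i$.

The case $i=0$ is trivial. Suppose that the claims hold for $i-1$. Let $\mathcal F$ consist of $Y$, of $o_1,\dots,o_{i-1}$, and of all entries of $g^{(i-1)}$ except $g_i$. By the induction hypothesis and Bayes' rule, $g_i$ given $\mathcal F$ has the density

$$b(g)\ \propto\ f\Big(\sigma^{-1}\Big\{Y-\Omega^{-1/2}\Big(g+\sum_{j\ne i}g_j^{(i-1)}\Big)\Big\}\Big)$$

relative to $\nu_i$. Thus $\ell_i(g)=b(g)/b(g_i)$ and $\bar\ell_i=1/b(g_i)$. It follows that

$$P(i\in A,\ g_i\in dg\mid\mathcal F)=\frac{\pi}{b(g)}\,b(g)\,\nu_i(dg)=\pi\nu_i(dg),$$

so $o_i$ is independent of $\mathcal F$. Given $(\mathcal F,g_i,o_i)$, the draw $g_i^\circ$ has density $\ell_i/\bar\ell_i=b$, which depends only on $\mathcal F$. Hence $(\mathcal F,g_i^\circ)$ is independent of $o_i$ and has the distribution of $(\mathcal F,g_i)$. This completes the induction.

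Let $Q_i(\cdot\mid g)$ be the unknown distribution of $W_i$ given $\mathcal J$ and $g_i=g$. The algorithm uses only $\mathcal J$, the $g_i$ and auxiliary random numbers. So, given $(Y,A,g_1,\dots,g_n)$, the $W_i$ are independent with distributions $Q_i(\cdot\mid g_i)$. Consequently, $W_A$ given $(Y,o_1,\dots,o_n)$ has distribution $\prod_{i\in A}Q_i(\cdot\mid o_i)$, which does not involve $Y$. Together with the case $i=n$ of the induction, this proves (a) and (b) given the order. The joint distribution does not depend on the order, so that conditioning can be dropped. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The data are fixed, and $\|\cdot\|_2$ denotes the $L^2(P^*)$ norm. The bound on $Y-S$ is immediate, and the statement on $\mu$ follows from the Lindeberg central limit theorem. Since $\omega/\sigma=\sigma^2\le1$,

$$\pi\ge e^{-2},\qquad1-\pi\bar\ell_i\le1-e^{-4\sigma^2}\le4\sigma^2.\tag{5}$$

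The gradient and the Hessian of $\psi$ have norm at most one, and $\nu_i$ has mean zero. A Taylor expansion therefore gives

$$\big|\bar\ell_i-1+\sigma^{-1}v_i'\nabla\psi(\xi)\big|\le Cw_i^2/\sigma^2,\qquad w_i^2=|v_i|^2+\int|\Omega^{-1/2}g|^2d\nu_i.\tag{6}$$

Here $\sum_iw_i^2\le3k$ and $w_i\le\sqrt2\,\omega$.

We claim that for arbitrary fixed vectors $a_i$, with $N_a^2=\sum_i|a_i|^2$,

$$\Big\|\pi^{-1}\sum_{i\in A}a_i-\sum_ia_i\Big\|_2\le\sigma^{-1}\Big\|\sum_ia_iv_i'\Big\|+C_k\sigma N_a.\tag{7}$$

The vector on the left equals

$$\sum_ia_i\big(\pi^{-1}1\{i\in A\}-\bar\ell_i\big)+\sum_ia_i(\bar\ell_i-1).$$

Taken in the order of the visits, the first sum is a martingale. By (5) its norm is at most $C\sigma N_a$. In the second sum, the remainders from (6) contribute at most $C\sqrt k\,\omega N_a/\sigma^2=C\sqrt k\,\sigma N_a$.

It remains to bound $\sigma^{-1}\sum_ja_{i_j}v_{i_j}'\zeta_j$, where $i_j$ is the $j$th observation visited. The vector $\zeta_j=\nabla\psi(\xi)$ is known before that visit, and $|\zeta_j|\le1$. Write $a_iv_i'=M/n+B_i$ with $M=\sum_ia_iv_i'$. The terms $M/n$ contribute at most $\|M\|/\sigma$. Further, $\sum_iB_i=0$ and $b^2:=\sum_i\|B_i\|_F^2\le\omega^2N_a^2$.

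Let $\bar B_j$ be the mean of the $B_i$ over the $n-j+1$ observations not yet visited. Then $\sum_j(B_{i_j}-\bar B_j)\zeta_j$ is a martingale with norm at most $b$. The variance formula for sampling without replacement gives $E^*\|\bar B_j\|_F^2\le b^2/\{n(n-j+1)\}$, so that $\|\sum_j\bar B_j\zeta_j\|_2\le2b$. Since $3b/\sigma\le3\sigma^2N_a$, (7) follows.

Now take $a_i=q_i-\Gamma v_i$. Then $\sum_ia_i=T$ and

$$\tilde T-T=\Big(\pi^{-1}\sum_{i\in A}a_i-\sum_ia_i\Big)+(\Gamma-\tilde\Gamma)\,\pi^{-1}\sum_{i\in A}v_i.$$

We have $\|\Gamma\|\le\sqrt2N$, $N_a\le C_kN$ and $\sum_ia_iv_i'=\Gamma(I_k-\sum_iv_iv_i')$. By (7), the first term has norm at most $C_kN(\sigma+\Delta/\sigma)$.

For the second term, (7) with $a_i=v_i$ gives $\|\pi^{-1}\sum_{i\in A}v_i\|_2\le|S|+C_k/\sigma$. Also $\|\Gamma-\tilde\Gamma\|\le\sum_{i\notin A}|q_i||v_i|$. By (5), the compensator of this sum is at most $4\sigma^2\sqrt{2k}\,N$, and its martingale part has norm at most $2\sigma\omega N$. Hence

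$$(E^*\|\Gamma-\tilde\Gamma\|^2)^{1/2}\le C_k\sigma^2N.\tag{8}$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Corollary 1.* Let $u=(e,r)$ range over the product of the unit sphere and $[0,\infty]$, which is compact. The function (3) extends continuously to $r=\infty$ with value $(e's)^2$. Each of its level sets lies in a proper quadric and so has measure zero.

By Theorem 2, $\tilde T-T\to_p0$. By (5) and (8), $\tilde V-V\to_p0$. Since $1/|T|$, $V$ and $V^{-1}$ are $O_p(1)$, the directions of $\tilde T$ and $T$ differ by $o_p(1)$, and $\tilde T'\tilde V^{-1}\tilde T/T'V^{-1}T\to_p1$. Lemma 1 applies with $\Sigma=I_k$. ∎

### A.4 Proof of Theorem 3

Write $a_i(B)=\theta(B)'s_i(B)$. For $B\subseteq A_0$, the probability that $K=B$ and $A=A_0$, given all the data, is

$$(1-\rho)^{|B|}(\rho/2)^{n-|B|}\prod_{i\in A_0\setminus B}\{1-a_i(B)\}\prod_{i\notin A_0}\{1+a_i(B)\}.$$

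The vector $\theta(B)$, including the reset rule, is a function of $(\mathcal J,W_B)$. For $i\notin A_0$, $a_i(B)$ is therefore linear in $g_i$, with coefficients determined by $(\mathcal J,W_{A_0})$. Given $(\mathcal J,W_{A_0})$, the factors of the last product are thus independent with mean one. Taking this conditional expectation removes the last product, and Bayes' rule gives (4).

The same formula shows that, given $(\mathcal R,K)$, the $g_i$ with $i\notin A$ are independent with densities $1+a_i(K)$ relative to $\nu_i$. ∎

### A.5 Proof of Theorem 4

We use two lemmas. Call a sequence of nonrandom $n\times n$ matrices with zero diagonal *regular* if it satisfies the conditions in Assumption 2(a). Sums and transposes of regular sequences are regular.

**Lemma 3.** *Let $H$ and $\bar H$ be regular, and let $(\gamma_i,\delta_i,\bar\delta_i)$ be i.i.d. vectors in $[0,1]^3$. Then $|H\delta|_\infty\to_p0$, and the variances of*

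$$Z_1=\sum_i\gamma_i(H\delta)_i(\bar H\bar\delta)_i,\qquad Z_2=\sum_{i,j}\gamma_i\delta_jH_{ij}\bar H_{ij}$$

*tend to zero. Moreover,*

$$EZ_1=E\gamma_1\,\big\{E\delta_1\,E\bar\delta_1\,(H\iota)'\bar H\iota+\operatorname{cov}(\delta_1,\bar\delta_1)\operatorname{tr}(H'\bar H)\big\}.\tag{9}$$

*Proof.* Formula (9) holds because the diagonals are zero. We have $E|H\delta|^2\le|H\iota|^2+\|H\|_F^2$ and

$$\sum_iE(H\delta)_i^4\le C\big(|H\iota|_\infty^2|H\iota|^2+\|H\|^2\|H\|_F^2\big)\to0,$$

which gives the first claim. Let $D_\gamma=\operatorname{diag}(\gamma)$. Redrawing the $j$th triple changes $Z_1$ by at most

$$|(H\delta)_j(\bar H\bar\delta)_j|+|(H'D_\gamma\bar H\bar\delta)_j|+|(\bar H'D_\gamma H\delta)_j|+\sum_i|H_{ij}\bar H_{ij}|.$$

Square each term and sum over $j$. The first sum has vanishing mean by the fourth moment bound. The others are at most $\|H\|^2|\bar H\bar\delta|^2$, $\|\bar H\|^2|H\delta|^2$ and $\|H\|^2\|\bar H\|_F^2$. The Efron–Stein inequality gives $\operatorname{var}Z_1\to0$. The change in $Z_2$ is at most $\sum_i(|H_{ij}\bar H_{ij}|+|H_{ji}\bar H_{ji}|)$, so the same argument applies. ∎

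**Lemma 4.** *Let the $\eta_i$ be i.i.d., bounded and centered. Let $|a|=O(1)$ and $|a|_\infty\to0$, and let $H$ have zero diagonal with $\|H\|_F=O(1)$ and $\|H\|\to0$. If the variance of $Z=a'\eta+\eta'H\eta$ converges, then $Z$ is asymptotically normal with the limiting variance. Moreover, $\limsup_nEe^{b|Z|}<\infty$ for every $b$.*

*Proof.* This is standard. Take $H$ symmetric, with rows $H_{i\cdot}$. Since $Z$ is affine in each $\eta_i$, replacing the $\eta_i$ one by one with normal variables of the same variance changes the characteristic function at a given point by at most $C\sum_i(|a_i|+|H_{i\cdot}|)^3\to0$.

For normal variables, diagonalizing $H$ gives $Z=\sum_j\{b_j\zeta_j+\lambda_j(\zeta_j^2-1)\}$. Here the $\zeta_j$ are independent standard normal, $\sum_j(b_j^2+\lambda_j^2)=O(1)$ and $\max_j|\lambda_j|\to0$. All cumulants of order three and higher therefore vanish in the limit.

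The last claim follows from Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013), which states that $P(|\eta'H\eta|>x)\le2\exp\{-c\min(x^2/\|H\|_F^2,\,x/\|H\|)\}$. ∎

*Proof of Theorem 4.* With probability arbitrarily close to one, the data satisfy Assumption 2 with fixed bounds, and with a fixed null sequence in place of the $o_p(1)$ terms. It therefore suffices to treat an arbitrary nonrandom sequence of such data sets, provided that our limiting bounds depend only on $\rho$, $p$ and those fixed bounds.

Fix a small $\rho$. Pass to a subsequence along which $S$ converges, as do $(H\iota)'\bar H\iota$ and $\operatorname{tr}(H'\bar H)$ for all coordinate matrices and their transposes. Write $O_*(\sqrt\rho)$ for $\sqrt\rho$ times a variable whose second moment is bounded uniformly in $n$ and $\rho$, plus a term that is $o_p(1)$ for fixed $\rho$. Put $\tilde H=H+H'$.

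**Step 1: the core.** For i.i.d. $w_i\in[0,1]$ with variance at most $\rho$, we have $\operatorname{var}(w'Hw)\le\rho|\tilde H\iota|^2+\rho^2\|\tilde H\|_F^2$. Hence

$$w'Hw=(Ew_1)^2\,\iota'H\iota+O_*(\sqrt\rho).\tag{10}$$

In particular, $Y=S+O_*(\sqrt\rho)$. By Lemma 3, $\max_{i\le n}|s_i(K)|\to_p0$, and $\hat\Sigma(K)$ converges in probability to a matrix $\Sigma_\rho=\lim\hat\Sigma+O(\rho)$. By Assumption 2(b), $\lim\hat\Sigma$ is symmetric and so equals $\lim\Sigma$.

By Assumption 2(c) and (d), it follows that outside an event of probability $O(\rho)+o(1)$ there is no reset and

$$\kappa\,\theta(K)=\hat\Sigma^{-1}S+O_*(\sqrt\rho).\tag{11}$$

**Step 2: the retained sample.** Write the indicator vector of $A$ as $w+b+\zeta$, where

$$w_i=\tfrac12(1+1\{i\in K\}),\qquad b_i=-\tfrac12\,1\{i\notin K\}\,\theta(K)'s_i(K).$$

Given $K$, the $\zeta_i$ are independent, centered, bounded by one, and zero on $K$. The coordinate of $(S(A)',D(A)')'$ that belongs to $H$ equals

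$$w'Hw+b'\tilde Hw+\zeta'\tilde Hw+\zeta'H\zeta+\zeta'\tilde Hb+b'Hb.$$

The first term is given by (10), with $Ew_1=1-\rho/2$. The third and fourth terms have second moments at most $C\rho$, since $P(i\notin K)=\rho$ and the diagonal is zero. The last two terms are $o_p(1)$, because $\|H\|\to0$ and $|b|=O_p(1)$ for fixed $\rho$.

By Lemma 3, the second term, stacked over the coordinates, is

$$-\frac\rho2\left\{\begin{pmatrix}\hat\Sigma\\\Gamma\end{pmatrix}+O(\rho)\right\}\theta(K)+o_p(1).$$

Now use $\rho/2=(1-\rho)\kappa$ and (11). Outside the exceptional event of Step 1,

$$S(A)=O_*(\sqrt\rho),\qquad\tilde T=T+O_*(\sqrt\rho).\tag{12}$$

**Step 3: contiguity.** Let $P_0$ be the distribution of $(K,A)$ when $\theta$ is replaced by zero. Under $P_0$, each index falls independently in $K$, in $A\setminus K$ or outside $A$, with probabilities $1-\rho$, $\rho/2$ and $\rho/2$. The marginal distribution of $K$ is unchanged. Given $K$, the likelihood ratio of the actual distribution to $P_0$ has second moment

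$$\prod_{i\notin K}\big\{1+(\theta(K)'s_i(K))^2\big\}\le\exp\Big(\rho^{-4}\sum_i|s_i(K)|^2\Big)=O_p(1).$$

Events of vanishing $P_0$-probability therefore have vanishing actual probability. So Lemma 3 gives $\hat\Sigma(A)=\hat\Sigma+O(\rho)+o_p(1)$, and the same for $\Gamma(A)$.

From here on, sums run over $A$, and we write $s_i=\sum_jh_{ij}$ and $c_i=\sum_jh_{ji}$. By Lemma 3 and contiguity, $\max_i(|s_i|+|c_i|)\to_p0$, and there are constant symmetric matrices such that

$$\sum_is_is_i'\to_pM_1,\quad\sum_ic_ic_i'\to_pM_2,\quad\sum_{i,j}h_{ij}h_{ij}'\to_pF_1,\quad\sum_{i,j}h_{ij}h_{ji}'\to_pF_2.$$

Under $P_0$, the mean of $\sum_is_ic_i'-\sum_{i,j}h_{ij}h_{ji}'$ is $(1-\rho/2)^3$ times the sum in Assumption 2(b). Hence also $\sum_is_ic_i'\to_pF_2$.

Put $F=F_1+F_2$, which is positive semidefinite, and

$$\tau=\frac{\kappa}{1+\kappa},\qquad\bar\tau=1-\tau,\qquad\lambda=\tau\bar\tau.$$

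Given $A$, form $B$ by deleting each element of $A$ independently with probability $\tau$. This is the distribution of $K$ given $A$ under $P_0$. The distribution (4) is obtained from it by reweighting with $L(B)$.

Apply Lemma 3 under $P_0$, followed by Markov's inequality and contiguity. Outside a collection of sets $A$ with vanishing probability, we obtain, conditional on $A$, that $\max_{i\le n}|s_i(B)|\to_p0$ and

$$\hat\Sigma(B)\to_p\Sigma_\rho=\bar\tau^3(M_1+F_2)+\bar\tau\lambda F,$$

$$\sum_{i\in A\setminus B}s_i(B)s_i(B)'\to_p\mathcal I=\tau\bar\tau^2M_1+\tau\lambda F_1.$$

These limits are the limits of the conditional means, computed from (9).

**Step 4: the reference distribution.** By (12), $|S(A)|\le1$ with probability $1-O(\rho)-o(1)$. Fix any sequence of sets $A$ that satisfies this bound and the limits of Step 3. Pass to a subsequence along which $\bar\tau^2S(A)\to m$.

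Let $\eta_i=1\{i\notin B\}-\tau$ and $Q=\sum_{i,j}\eta_i\eta_jh_{ij}$. Then

$$S(B)=\bar\tau^2S(A)-\bar\tau\sum_i\eta_i(s_i+c_i)+Q,$$

$$R:=\sum_{i\in A\setminus B}s_i(B)=\lambda S(A)+\sum_i\eta_i(\bar\tau s_i-\tau c_i)-Q.$$

By Lemma 4 and the Cramér–Wold device, $(S(B),R)$ converges in distribution to a normal vector $(S_\infty,R_\infty)$. Its mean is $(m,\kappa m)$, and its covariance blocks are

$$\begin{aligned}V_S&=\lambda\bar\tau^2(M_1+2F_2+M_2)+\lambda^2F,\\V_{SR}&=-\lambda\bar\tau\{\bar\tau M_1+(\bar\tau-\tau)F_2-\tau M_2\}-\lambda^2F,\\V_R&=\lambda(\bar\tau^2M_1-2\lambda F_2+\tau^2M_2)+\lambda^2F.\end{aligned}$$

Comparing the coefficients of $M_1$, $M_2$, $F_1$ and $F_2$, with $\kappa=\tau/\bar\tau$, gives the two identities

$$V_{SR}=\kappa(V_S-\Sigma_\rho),\qquad V_R-\mathcal I=\kappa V_{SR}.\tag{13}$$

For a unit vector $a$ and large $n$,

$$c\le a'\hat\Sigma(A)a\le C\Big[\sum_i\{a'(s_i+c_i)\}^2\Big]^{1/2}.$$

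The eigenvalues of $V_S$ therefore lie between $c\rho$ and $C\rho$.

Let $\mathcal D=\{s:|\Sigma_\rho^{-1}s|\le\kappa\rho^{-2}\}$ and $\theta_s=\kappa^{-1}\Sigma_\rho^{-1}s\,1\{s\in\mathcal D\}$. The first and third reset conditions have vanishing probability, and $S_\infty$ puts no mass on the boundary of $\mathcal D$. Expanding $\log(1-x)$ to second order thus shows that, jointly with $S(B)$,

$$L(B)\to_d\exp\big(-\theta'R_\infty-\tfrac12\theta'\mathcal I\theta\big),\qquad\theta=\theta_{S_\infty}.$$

Since $0\le L(B)\le\exp(\rho^{-2}|R|)$, Lemma 4 shows that $L(B)$ is uniformly integrable.

Let $\varphi$ be the $N(0,V_S)$ density. It follows that $\mu$ converges weakly to the distribution with density proportional to

$$\begin{aligned}&\varphi(s-m)\,E\big[e^{-\theta_s'R_\infty}\mid S_\infty=s\big]\,e^{-\theta_s'\mathcal I\theta_s/2}\\&\qquad=\varphi(s-m+V_{SR}\theta_s)\exp\big\{-\kappa\theta_s'm+\tfrac12\theta_s'(V_R-\mathcal I)\theta_s\big\}.\end{aligned}$$

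For $s\in\mathcal D$, put $z=\Sigma_\rho^{-1}s$. By (13), the last expression equals

$$\varphi(V_Sz-m)\exp\big\{-z'm+\tfrac12z'(V_S-\Sigma_\rho)z\big\}=\varphi(m)\exp\big(-\tfrac12s'\Sigma_\rho^{-1}s\big).$$

For $s\notin\mathcal D$ we have $|s|\ge c/\rho$, while $|m|\le1$. For small $\rho$, the expression then equals

$$\varphi(m)\exp\big(-\tfrac12s'V_S^{-1}s+s'V_S^{-1}m\big)\le\varphi(m)\,e^{-|s|^2}.$$

The factor $\varphi(m)$ cancels on normalization. The total variation distance between the limit of $\mu$ and $N(0,\Sigma_\rho)$ therefore tends to zero with $\rho$, uniformly over $m$ and over the subsequences. Since $\Sigma_\rho=\lim\Sigma+O(\rho)$, this controls the last term of $\mathcal E$. Steps 1–3 control the other terms, and a diagonal argument gives the sequence $\rho_n$. ∎

### A.6 Proof of Lemma 2

**Part (i).** Let $P=Z(Z'Z)^{-1}Z'$, and let $\dot P$ be $P$ with its diagonal set to zero. Then $\|\dot P\|\le1$ and $\sum_j\dot P_{ij}^2=P_{ii}(1-P_{ii})$. Let $\chi_i=(e_i,-x_i')'$. Let $a$ and $b$ be $n$-vectors, each formed by one coordinate of the $\chi_i$, with means $\bar a$ and $\bar b$. The coordinate matrices have entries $k^{-1/2}a_i\dot P_{ij}b_j$.

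The means lie in the column space of $Z$, so $(\dot P\bar b)_i=(1-P_{ii})\bar b_i$. By assumption, $|\bar b|_\infty\le C$, $|\bar b|^2=O(k)$ and $|\bar e||\bar b|=O(\sqrt k)$. Hence

$$\sum_iE(\dot Pb)_i^2=O(k),\qquad\sum_iE(\dot Pb)_i^4=O(k).\tag{14}$$

This gives $E\|H\|_F^2+E|H\iota|^2=O(1)$ and $\sum_iE(H\iota)_i^4=O(1/k)$, and likewise for $H'$. Truncating $a$ and $b$ at $k^{1/8}$ leaves a matrix with norm at most $k^{-1/4}$, and a remainder with expected squared Frobenius norm $O(k^{-1/4})$. This proves Assumption 2(a). Each entry of $S$ has bounded mean and variance, so $S=O_p(1)$. Assumption 2(d) is trivial.

The entries of $\hat\Sigma$ and of the sum in Assumption 2(b) are combinations of

$$Z_1=k^{-1}\sum_iw_i(\dot Pa)_i(\dot Pb)_i,\qquad Z_2=k^{-1}\sum_{i,j}w_i\dot P_{ij}^2a_jb_j,$$

where $w_i$ is a product of two coordinates of $\chi_i$. Let $D_w=\operatorname{diag}(w)$, and let $a^{(j)}$ be $a$ with entry $j$ set to zero. Setting $\chi_j$ to zero changes $kZ_1$ by

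$$w_j(\dot Pa)_j(\dot Pb)_j+a_j(\dot PD_w\dot Pb^{(j)})_j+b_j(\dot PD_w\dot Pa^{(j)})_j+a_jb_j\sum_i\dot P_{ij}^2w_i.$$

Each term is a function of $\chi_j$ with bounded second moment, multiplied by a factor independent of $\chi_j$. We have $\sum_jE(\sum_i\dot P_{ij}^2w_i)^2=O(k)$, and so

$$\sum_jE(\dot PD_w\dot Pb^{(j)})_j^2\le2E|D_w\dot Pb|^2+O(k)=O(k).$$

With (14), the Efron–Stein inequality gives $\operatorname{var}Z_1=O(1/k)$. The same holds for $Z_2$, whose changes are of the form of the last term.

The sum in Assumption 2(b) has mean $O(k^{-1}|\bar e||\bar b|)\to0$, which proves that part. Finally, for a unit vector $v$, and with tildes denoting centered variables,

$$E[v'\hat\Sigma v]\ge\frac1{2k}\sum_{i,j}\dot P_{ij}^2\,E\big(\tilde e_i\,v'\tilde\chi_j+\tilde e_j\,v'\tilde\chi_i\big)^2-o(1).$$

The term in parentheses is $\tilde\chi_i'M\tilde\chi_j$ for a matrix with $\|M\|_F\ge1$. For $i\ne j$ its second moment is at least $c$, by uniform positive definiteness. Since $\sum_{i,j}\dot P_{ij}^2\ge ck$, Assumption 2(c) follows.

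**Part (ii).** Removing the diagonal of a matrix at most doubles its operator norm. Hence $\|H\|\le2\Lambda/\sqrt k$ for every coordinate matrix, and $\|H\|\le2\sqrt{\Lambda/k}$ for those belonging to $h_{ij}$. Since $\|H\|_F$, $|H\iota|$ and $|H'\iota|$ are at most $\sqrt n\|H\|$, the claim on Assumption 2(a) follows.

An entry of the sum in Assumption 2(b) can be written as $\sum_lr_lc_l$, where

$$r_lc_l=(\bar HH\iota)_l-(\bar HH)_{ll}$$

for two coordinate matrices of $h_{ij}$, and $c_l=0$ if $r_l=0$. Given $\mathcal J$, $c_l$ does not involve $W_l$. We have $|c|\le2\sqrt n\|H\|\|\bar H\|\le C\Lambda/\sqrt n$, and so $\sum_lE[r_l\mid\mathcal J]c_l=o_p(1)$.

Let $\tilde r_l=r_l-E[r_l\mid\mathcal J]$. For $j\ne l$, let $c_{lj}$ be the sum of the terms in $c_l$ that involve observation $j$, so that

$$r_lc_{lj}=\bar H_{lj}\{(H\iota)_j-H_{jl}\}+(\bar HH)_{lj},\qquad\sum_{l\ne j}c_{lj}^2\le9n\|H\|^2\|\bar H\|^2.$$

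Conditional independence gives $E[\tilde r_l\tilde r_jc_lc_j\mid\mathcal J]=E[\tilde r_l\tilde r_jc_{lj}c_{jl}\mid\mathcal J]$ for $j\ne l$. Therefore

$$E\Big[\Big(\sum_l\tilde r_lc_l\Big)^2\,\Big|\,\mathcal J\Big]\le4E\Big[|c|^2+\sum_{l\ne j}c_{lj}^2\,\Big|\,\mathcal J\Big]\le\frac Cn\,E[\Lambda^2\mid\mathcal J]\to_p0.$$

This proves Assumption 2(b). ∎
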